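# Accuracy of the optimal transport plan between quantum ensembles computed with a finite number of shots

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model for a quantum ensemble can be trained by matching $M$ training states to $M$ generated states, where each ground cost is estimated from $N$ shots. Existing error analyses concern the value of this optimal transport loss. The parameter update, however, uses the transport plan. In this paper we determine the accuracy of that plan. For smooth separated ensembles with a periodic latent space and a nondegenerate optimal map, we obtain its asymptotic form together with a second-order expansion of the loss. Additional data first improve the plan, although they worsen the loss estimate, and later bias it toward pairs with large measurement variance. Unless an explicit coefficient vanishes, the smallest excess cost in the range $\ln M=o(N)$ is of order $N^{-2/3}$. It is attained at $\ln M\asymp N^{1/3}$, and we give both constants. For fixed $N$ and $M\to\infty$, with uniform tie-breaking, the plan converges to a Schrödinger bridge of the global fidelity, even though the measured cost is local. On the equator of the Bloch sphere, the stationary models of full support are then deconvolutions of the training ensemble.

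## 1 Introduction

Generative modeling of quantum data aims at a circuit whose random output states follow the same distribution as a given ensemble. An ensemble is not determined by its average state, so the loss has to compare two distributions of states. Tezuka, Uno and Yamamoto [1] proposed the optimal transport loss (OTL) for this purpose, with the local cost of [2] as the ground cost. Transport losses are also used in quantum diffusion models [3].

One iteration of the algorithm in [1] estimates a matrix of ground costs, solves the transport problem for that matrix, and averages the derivatives of the ground cost over the resulting plan. For ensembles with separated supports, Proposition 12 of [1] bounds the shot error of the loss by $O(\sqrt{M/N})$. The simulations there are fitted by $\sqrt{c_1\ln M+c_2}$, and Appendix D of [1] explains this heuristically for a constant cost matrix. More recently, Yao et al. [4] bounded the number of copies needed to estimate the Wasserstein distance between ensembles. These results concern the value of the loss, which does not enter the parameter update.

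We therefore ask: **how good is the plan computed from finitely many shots, and does it improve with more data?**

Several lines of classical work are related to this question. For a matrix of independent, identically distributed costs, the leading order of the optimal assignment is known for Gaussian and more general tails [5, 6]. That model has no underlying transport problem for the plan to approximate. The idea that extreme-value noise produces an entropic structure is familiar from matching markets, for separable shocks [7] and for pair-specific shocks without transfers [8]. Sharp expansions are known for transport problems with an explicit small regularizer [9–11]. In our problem the noise tends to zero, competes with the geometry of the ensembles, and has a distribution that depends on the pair of states. The last feature creates a drift of the plan, which is the reason why an optimal amount of data exists.

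The first result, in Section 3, describes the loss and the plan for a large number of shots and derives the $N^{-2/3}$ law. Its proof uses the local method of Aldous [12] and the solution by Gamarnik, Nowicki and Swirszcz [13] of the matching problem on a Poisson tree with exponential weights. The second result, in Section 4, identifies the plan for a fixed number of shots. Section 5 gives two examples, including the equator ensemble of [1], and Section 6 concludes the paper. The proofs are given in the Appendices.

## 2 Preliminaries

In Sec. 2.1 we recall the estimator of [1]. Sec. 2.2 introduces the class of ensembles studied in Section 3.

### 2.1 Optimal transport loss with a finite number of shots

Let $|\psi(x)\rangle$ be the $n$-qubit training states and $U(y)|0\rangle^{\otimes n}$ the generated states. The labels $x_1,\dots,x_M\sim\mu$ and $y_1,\dots,y_M\sim\nu$ are independent.

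**Definition 1 (Local ground cost and its estimator [1, 2]).** One shot for the pair $(x,y)$ measures $U(y)^\dagger|\psi(x)\rangle$ in the computational basis and records the fraction $Y\in[0,1]$ of ones. The local ground cost is

$$c(x,y)=\sqrt{\mathbb E[Y]}. \tag{2.1}$$

The estimator $\tilde c_{ij}$ is the square root of the mean of $N$ shots for $(x_i,y_j)$. Given the labels, all shots are independent.

The transport problem between two uniform distributions on $M$ points is solved by a permutation. Hence the estimated OTL is

$$\mathcal L_{\tilde c}=\min_{\sigma}\frac1M\sum_{i=1}^M\tilde c_{i\sigma(i)}. \tag{2.2}$$

We denote a minimizer by $\hat\sigma$. For a function $c'(x,y)$, we write $\mathcal L_{c'}$ for the same minimum with the exact entries $c'(x_i,y_j)$. The symbols $o_P$ and $O_P$ denote orders in probability.

### 2.2 Regular pairs of ensembles

Let $d$ be the latent dimension and $\mathbb T=\mathbb R^d/\mathbb Z^d$. This is the latent space of a circuit that is periodic in each latent variable. The difference of two points of $\mathbb T$ means its shortest representative.

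**Definition 2 (Regular pair).** The two ensembles form a regular pair if $\mu$ and $\nu$ are uniform on $\mathbb T$ and the following conditions hold.

1. The outcome probabilities of $Y$ are $C^\infty$ in $(x,y)$, and its variance $V(x,y)$ is positive everywhere.
2. There are smooth functions $u,v$ and a constant $\kappa>0$ such that $D(x,y)=c(x,y)-u(x)-v(y)$ satisfies

$$D(x,x)=0,\qquad D(x,y)\ge\kappa|x-y|^2. \tag{2.3}$$

The first condition implies $c>0$, the separation assumed in Proposition 12 of [1]. The second says that the population problem has a nondegenerate optimal map, and that each training state is labeled by the latent variable of its optimal partner. These labels are not known to the algorithm.

**Definition 3 (Excess cost).** The excess cost of the computed plan is

$$\mathcal E=\frac1M\sum_{i=1}^M D(x_i,y_{\hat\sigma(i)}). \tag{2.4}$$

The population OTL equals $\int u+\int v$. Thus the true cost of $\hat\sigma$ is the population OTL plus $\mathcal E$, up to a term that has mean zero and does not depend on the plan.

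The following quantities appear in the results:

$$s(x,y)=\frac{\sqrt{V(x,y)}}{2c(x,y)},\qquad A(x)=\nabla_y^2D(x,x),\qquad g(x)=\nabla_ys(x,x). \tag{2.5}$$

Here $s/\sqrt N$ is the asymptotic standard deviation of one entry, and $A$ is positive definite. We put $s(x)=s(x,x)$ and $\bar s=\int s(x)\,dx$. Let $f$ solve $\operatorname{div}[A^{-1}(g+\nabla f)]=0$ on $\mathbb T$, which determines $f$ up to a constant, and define

$$m=A^{-1}(g+\nabla f),\qquad K=\frac12\int_{\mathbb T}m^{\mathsf T}Am\,dx. \tag{2.6}$$

Then $K=0$ if and only if $g$ is the gradient of a periodic function. For $d=1$ the field $m$ is constant and $K=(\int g)^2/(2\int A)$.

## 3 Performance analysis for a large number of shots

Sec. 3.1 describes the loss and the plan as functions of $M$. Sec. 3.2 then optimizes over $M$.

### 3.1 Loss and plan as a function of the number of training data

We let $N\to\infty$ and assume, for a fixed $a>\max(d,2)/4$, that

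$$M\ge N^{a},\qquad \ln M=o(N). \tag{3.1}$$

Define $b>0$ and two small scales by

$$\sqrt{2\pi}\,b^{1+d/2}e^{b^2/2}=MN^{-d/4},\qquad \beta=\frac b{\sqrt N},\qquad \tau=\frac1{b\sqrt N}. \tag{3.2}$$

Then $b^2\sim2\ln M-\frac d2\ln N\to\infty$, $\beta\to0$ and $\tau=o(\beta)$.

Let $I(t)=\sup_\vartheta\{\vartheta t-\ln\mathbb E e^{\vartheta Y}\}$ be the rate function of one shot for $(x,y)$. For small $\beta\ge0$, define the *effective cost* $c_\beta(x,y)\le c(x,y)$ by $I(c_\beta^2)=\beta^2/2$. It satisfies $c_\beta=c-\beta s+O(\beta^2)$.

**Theorem 4 (Loss and plan under shot noise).** For a regular pair under (3.1), the following statements hold for any choice of the minimizer $\hat\sigma$.

(i) With Euler's constant $\gamma$,

$$\mathcal L_{\tilde c}=\mathcal L_{c_\beta}+\tau\int_{\mathbb T}s(x)\Big[1-2\gamma-\tfrac12\ln\det\big(2\pi s(x)A(x)^{-1}\big)\Big]dx+o_P(\tau). \tag{3.3}$$

In particular,

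$$\mathcal L_{\tilde c}-\mathcal L_c=-(1+o_P(1))\,\bar s\,\sqrt{\frac{2\ln M-\frac d2\ln N}{N}}. \tag{3.4}$$

(ii) The population problem for $c_\beta$ has an optimal map $T_\beta(x)=x+\beta m(x)+O(\beta^2)$. Put $\zeta_i=(T_\beta^{-1}(y_{\hat\sigma(i)})-x_i)/\sqrt\tau$. For every continuous $\varphi$ with $|\varphi(x,\zeta)|\le C(1+|\zeta|^2)$, we have, in probability,

$$\frac1M\sum_i\varphi(x_i,\zeta_i)\longrightarrow\int_{\mathbb T}\mathbb E_{\zeta\sim\mathcal N(0,\,s(x)A(x)^{-1})}[\varphi(x,\zeta)]\,dx. \tag{3.5}$$

(iii) The excess cost is

$$\mathcal E=\frac{d\,\bar s}{2b\sqrt N}+\frac{Kb^2}{N}+o_P(\tau+\beta^2). \tag{3.6}$$

The proof is given in Appendix A. Equation (3.4) has the form fitted in [1] and identifies its coefficients to leading order. The constant $1-2\gamma$ agrees with the large-dimension expansion of the replica solution for random-link matching [14].

The two terms of Eq. (3.6) have different origins.

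- The first is a *blur*. The Gaussian law in Eq. (3.5) is that of entropic transport at the local temperature $s(x)\tau$ (compare [9, 10]). This temperature decreases with $M$.
- The second is a *drift*. A pair with a larger measurement variance is more likely to receive an exceptionally small estimate, so the plan moves toward such pairs. This effect increases with $M$.

When $\ln M=o(N^{1/3})$, the drift is negligible, and Eqs. (3.4) and (3.6) give

$$|\mathcal L_{\tilde c}-\mathcal L_c|\cdot\mathcal E=(1+o_P(1))\,\frac{d\,\bar s^2}{2N}. \tag{3.7}$$

In this range, more data improve the plan by the same factor by which they worsen the loss estimate. The error of the loss is therefore a misleading guide for choosing $M$.

### 3.2 Optimal number of training data

Balancing the blur against the drift gives the following result.

**Corollary 5 (Optimal accuracy of the plan).** Consider a regular pair with $K>0$. For every sequence $M=M(N)$ with $\ln M=o(N)$,

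$$\mathcal E\ge(3-o_P(1))\,K^{1/3}\Big(\frac{d\,\bar s}{4N}\Big)^{2/3}. \tag{3.8}$$

Asymptotic equality holds when

$$\ln M\sim\frac12\Big(\frac{d\,\bar s}{4K}\Big)^{2/3}N^{1/3}. \tag{3.9}$$

The proof is given in Appendix B. Each entry of the cost matrix has an error of order $N^{-1/2}$, but with the right amount of data the excess cost of the plan is only of order $N^{-2/3}$. At the same point, the loss estimate has an error of order $N^{-1/3}$.

## 4 Limit of the plan for a fixed number of shots

We next fix $N$ and let $M\to\infty$. Regularity is not needed here. Let the labels range over compact metric spaces, and suppose that the fidelity

$$F(x,y)=|\langle\psi(x)|U(y)|0\rangle^{\otimes n}|^2 \tag{4.1}$$

is continuous. The estimate $\tilde c_{ij}$ vanishes exactly when every shot returns all zeros, which has probability $F(x_i,y_j)^N$. Since Eq. (2.2) now has many minimizers, we choose $\hat\sigma$ uniformly among them.

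**Theorem 6 (Plan for a fixed number of shots).** Suppose that $F(x,\cdot)>0$ holds $\nu$-almost everywhere for every $x$, and $F(\cdot,y)>0$ holds $\mu$-almost everywhere for every $y$. Then the functional

$$\int(-\ln F)\,d\Pi+\frac1N\,\mathrm{KL}(\Pi\,\|\,\mu\otimes\nu) \tag{4.2}$$

has a unique minimizer among the couplings of $\mu$ and $\nu$. It has the form

$$d\Pi_N=f_1(x)f_2(y)F(x,y)^N\,d\mu(x)\,d\nu(y) \tag{4.3}$$

with continuous positive $f_1,f_2$. As $M\to\infty$, we have $P(\mathcal L_{\tilde c}=0)\to1$, and

$$\frac1M\sum_i\varphi(x_i,y_{\hat\sigma(i)})\longrightarrow\int\varphi\,d\Pi_N \tag{4.4}$$

in probability for every bounded measurable $\varphi$.

The proof is given in Appendix C. For analytic families with uniform labels on a cube, the hypothesis excludes only a state that is orthogonal to the whole of the other ensemble.

The coupling $\Pi_N$ is called a Schrödinger bridge. Such bridges are known to arise when permutations are given explicit Gibbs weights [15]. Here no weights are imposed, and the measurement statistics supply the kernel $F^N$. The limit contains no trace of the local cost that was measured.

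## 5 Demonstration

We first give a regular pair with $K>0$. We then use Theorem 6 to find the stationary points of training on the equator.

### 5.1 A two-qubit ensemble

Let $d=1$, and let both qubits of $|\psi(x)\rangle$ have the Bloch vector $(\cos2\pi x,\sin2\pi x,0)$. Let $U(y)$ be a product of single-qubit rotations. We choose the equatorial component of the $l$-th output Bloch vector to be $w_le^{2\pi iy}$, with $w_1=(1+i)/2$ and $w_2=-i/2$.

Put $\delta=2\pi(y-x)$. The two measured bits are independent and equal one with probabilities $\frac12(1-\operatorname{Re}(w_le^{i\delta}))$. Hence

$$c^2=\frac12-\frac18\cos\delta,\qquad V=\frac1{16}\sum_{l=1,2}\Big[1-\big(\operatorname{Re}(w_le^{i\delta})\big)^2\Big]>0. \tag{5.1}$$

The pair is regular with $u=\sqrt6/4$ and $v=0$. At $\delta=0$ we have $V=7/64$ and $\partial_\delta V=1/32$, so that $\partial_\delta s=s/7$. Also $\partial_\delta^2c=1/(16c)$ there. This gives

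$$\bar s=\sqrt{7/96},\qquad K=\sqrt6/336. \tag{5.2}$$

By Corollary 5, the optimal excess cost is asymptotically about $0.096\,N^{-2/3}$.

### 5.2 Ensembles on the equator

As in Sec. 5.2 of [1], let

$$|\psi(x)\rangle=\big(|0\rangle^{\otimes n}+e^{2\pi ix}|1\rangle^{\otimes n}\big)/\sqrt2,\qquad x\in\mathbb R/\mathbb Z.$$

Let $U(y)$ prepare $|\psi(y)\rangle$ by a rotation of the first qubit followed by a CNOT ladder. Then $c=|\sin\pi(y-x)|/\sqrt n$ and $F=\cos^2\pi(y-x)$. Theorem 6 applies whenever $\mu$ and $\nu$ have no atoms.

Suppose that the model angle is a smooth function $y_\theta(z)$ of a parameter $\theta$ and a uniform latent variable $z$. To isolate the effect of the plan, we use exact derivatives of $c$ in the gradient. By Theorem 6, applied with the label $z$, the gradient converges to $\int\Gamma(y_\theta(z))\,\partial_\theta y_\theta(z)\,dz$, where

$$\Gamma(y)=f_2(y)\int\partial_yc(x,y)\,F(x,y)^Nf_1(x)\,d\mu(x). \tag{5.3}$$

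We call $\nu$ *stationary* if $\Gamma=0$ holds $\nu$-almost everywhere, so that the limiting gradient vanishes for every parametrization. Define the probability density

$$k_N(t)=4^N\binom{2N}{N}^{-1}\cos^{2N}\pi t. \tag{5.4}$$

**Proposition 7 (Stationary models).** Let $\mu$ and $\nu$ have no atoms. If $\mu=k_N*\nu$, then $\nu$ is stationary. Conversely, if $\nu$ is stationary and has full support, then $\mu=k_N*\nu$.

The proof is given in Appendix D. The result parallels the relation between entropic transport and deconvolution found by Rigollet and Weed [16], although here the plan and the gradient come from different costs.

The $l$-th Fourier coefficient of $k_N$ is $\binom{2N}{N+l}/\binom{2N}{N}$, which is less than one for $l\ne0$ and vanishes for $|l|>N$. This has two consequences.

- If $\mu$ has full support, the correct model $\nu=\mu$ is stationary only when $\mu$ is uniform.
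- If $\mu$ is uniform, every atomless $\nu$ whose Fourier coefficients of orders $1,\dots,N$ vanish is stationary.

For $N=1$, the latter are exactly the atomless equator ensembles with the correct average state. With one shot per pair, the algorithm thus has the ambiguity that the OTL was designed to remove, however large the training set is.

## 6 Conclusion

We determined the transport plan that the algorithm of [1] computes from finitely many shots. For regular pairs and many shots, it is a Gaussian blur around a map displaced by the measurement variance. The two effects balance at $\ln M\asymp N^{1/3}$ and give an excess cost of order $N^{-2/3}$. For a fixed number of shots and unlimited data, the plan is a Schrödinger bridge of the global fidelity, and the correct model need not be stationary.

The results are asymptotic. Theorem 4 does not cover latent spaces with boundary, optimal plans with several branches, overlapping supports, or the range $\ln M\asymp N$. It would also be useful to know whether adding an estimated standard deviation to each entry cancels the drift and improves the exponent $2/3$.

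# Appendices

## A Proof of Theorem 4

Throughout, $N$ is large and $C$ denotes positive constants that do not depend on $M$, $N$ or the labels. We put

$$h=\sqrt\tau,\qquad p(z)=\frac{e^{-z^2/2}}{z\sqrt{2\pi}},\qquad p=p(b).$$

Equation (3.2) then reads $Mh^dp=1$, and $p\to0$. We use two known results.

**(F1)** Two independent uniform samples of size $M$ in the unit cube can be matched with maximal distance $O_P(M^{-1/\max(d,2)}\ln M)$. For $d\ge2$ this follows from [17], and for $d=1$ from the Dvoretzky–Kiefer–Wolfowitz inequality. By (3.1) and $b^2\le2\ln M$, this distance is $o_P(h)$.

**(F2)** For a square matrix of any size with independent exponential entries of mean one, the minimal total assignment cost has mean at most $\pi^2/6$ [18].

The first lemma describes the distribution of one estimated entry.

**Lemma 8.** The function $c_\beta$ extends smoothly in $(\beta,x,y)$ across $\beta=0$, with $c_\beta=c-\beta s+O(\beta^2)$. The variable $\xi=(\tilde c-c_\beta)/\tau$ satisfies, uniformly in $(x,y)$,

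$$P(\xi\le t)=(1+o(1))\,p\,e^{t/s(x,y)}\quad\text{locally uniformly in }t, \tag{A.1}$$

$$P(\xi\le t)\le Cp\,e^{t/C}\quad(t\le0), \tag{A.2}$$

$$P(\xi>t)\le e^{-pt^2/C}\quad(t\ge0). \tag{A.3}$$

*Proof.* Near $t=c^2$ we have $I(t)=(t-c^2)^2G(t)$, where $G$ is smooth in $(t,x,y)$ and $G(c^2)=1/(2V)$. Applying the implicit function theorem to $(c^2-t)\sqrt{2G(t)}=\beta$ gives the first claim.

We next use Cramér's tilting argument. Let $z\to\infty$ with $z=o(\sqrt N)$, and tilt the law of $Y$ exponentially so that its mean is $c_{z/\sqrt N}^2$. Then

$$P(\tilde c\le c_{z/\sqrt N})=e^{-z^2/2}\,\tilde{\mathbb E}\big[e^{-z'S}1_{S\ge0}\big],$$

where $-S$ is the standardized sum of the tilted shots and $z'=(1+o(1))z$. The integrand has total variation two as a function of $S$. By the Berry–Esseen theorem, replacing $S$ with a standard normal variable therefore changes the expectation by $O(N^{-1/2})=o(1/z)$. Hence, uniformly in $(x,y)$,

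$$P(\tilde c\le c_{z/\sqrt N})=(1+o(1))\,p(z). \tag{A.4}$$

For $z\in[b/2,Cb]$, the mean value theorem shows that $c_\beta+\tau t=c_{z/\sqrt N}$ means $t=(s+o(1))\,b(b-z)$. Substitution in Eq. (A.4) gives Eq. (A.1).

For $z\ge b$ we have $p(z)\le pe^{-b(z-b)}$. This gives Eq. (A.2) for $|t|\le b^2/\min c^2$. For larger $|t|$, the event $\xi\le t$ implies $\tilde c^2\le c^2-c\tau|t|$. Hoeffding's inequality bounds its probability by $e^{-2c^2t^2/b^2}\le e^{-2|t|}\le pe^{-|t|}$.

For $z\in[b/2,b]$ we have $p(z)\ge pe^{b(b-z)/2}$. Thus $P(\xi\le t)\ge pt^2/C$ for $0\le t\le b^2\min s/4$. By monotonicity this extends to $t\le4b^2\max s$ with a larger $C$, and Eq. (A.3) follows in that range. For larger $t$ we have $c_\beta+\tau t\ge c+\tau t/2$, so Hoeffding's inequality gives $P(\xi>t)\le e^{-2c^2t^2/b^2}\le e^{-pt^2}$. ∎

The second lemma solves the population problem for the effective cost.

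**Lemma 9.** For small $\beta$ there are a volume-preserving diffeomorphism $T_\beta=\mathrm{id}+\beta m+O(\beta^2)$ and continuous functions $u_\beta,v_\beta$ such that, uniformly on $\mathbb T\times\mathbb T$,

$$D_\beta(x,y):=c_\beta(x,T_\beta y)-u_\beta(x)-v_\beta(y)=(1+O(\beta))\,D(x,y). \tag{A.5}$$

In particular, $T_\beta$ is an optimal map for $c_\beta$.

*Proof.* By Eq. (2.3), $\nabla_xc(x,x)=\nabla u(x)$ and $\nabla_y\nabla_xc(x,x)=-A(x)$. For small $\beta$ and a small mean-zero $w$ in the Hölder space $C^{4,1/2}(\mathbb T)$, the equation

$$(\nabla_xc_\beta)(x,T(x))=\nabla(u+w)(x) \tag{A.6}$$

therefore has a unique solution $T\in C^{3,1/2}$ near the identity. It depends smoothly on $(\beta,w)$, and to first order

$$T-\mathrm{id}=-A^{-1}\big(\nabla w+\beta\,(\nabla_xs)(x,x)\big).$$

The map $(\beta,w)\mapsto\det\nabla T-1$ takes values in the mean-zero functions of $C^{2,1/2}$. Its derivative in $w$ at the origin is $-\operatorname{div}(A^{-1}\nabla\,\cdot\,)$, which is an isomorphism by Schauder theory. The implicit function theorem gives smooth families $w_\beta$ and $T_\beta$ with $\det\nabla T_\beta=1$.

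The derivative $\dot T$ at $\beta=0$ is divergence free. Since $(\nabla_xs)(x,x)=\nabla[s(x,x)]-g(x)$, the field $A\dot T-g$ is a gradient. Hence $\dot T=m$.

Put $u_\beta=u+w_\beta$ and $v_\beta(y)=c_\beta(y,T_\beta y)-u_\beta(y)$. Then $D_\beta$ vanishes on the diagonal, and by Eq. (A.6) so does its gradient. Also $\|D_\beta-D\|_{C^2}=O(\beta)$. Taylor's formula gives $|D_\beta-D|\le C\beta|x-y|^2$, and Eq. (2.3) completes the proof. ∎

Put $y_j'=T_\beta^{-1}(y_j)$. These points are again independent and uniform. We call $i$ a row at position $x_i$ and $j$ a column at position $y_j'$, and we write

$$\zeta_{ij}=\frac{y_j'-x_i}{h},\qquad \xi_{ij}=\frac{\tilde c_{ij}-c_\beta(x_i,y_j)}{\tau}.$$

By (F1), there is a permutation $\sigma_0$, depending only on the positions, with $\max_i|\zeta_{i\sigma_0(i)}|=o_P(1)$. The next lemma is the main step.

**Lemma 10.** Let the measurable functions $q_N(x,\zeta)\ge|\zeta|^2/C-C$ converge locally uniformly to a continuous function $q$. Define $X_{ij}=q_N(x_i,\zeta_{ij})+\xi_{ij}$ and

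$$\ell(x)=\ln\int_{\mathbb R^d}e^{-q(x,\zeta)/s(x)}d\zeta,\qquad J(q)=\int_{\mathbb T}s(x)\,[1-2\gamma-\ell(x)]\,dx.$$

Then

$$\min_\sigma\frac1M\sum_iX_{i\sigma(i)}\ge J(q)-o_P(1). \tag{A.7}$$

If $q$ is even in $\zeta$, the left side converges to $J(q)$ in probability.

*Proof.* **Step 1: a sparse graph.** Fix $\eta\in[0,1)$ and $r\ge\max\ell$. Given the positions, write $\xi_{ij}=\min(\xi'_{ij},\xi''_{ij})$ with independent variables whose survival functions are the powers $1-\eta$ and $\eta$ of that of $\xi_{ij}$. For $\eta=0$ we take $\xi''=\infty$. The variables $\xi'$ satisfy Eq. (A.2), and they satisfy Eq. (A.1) with $(1-\eta)p$ in place of $p$.

Join row $i$ and column $j$ by an edge of weight

$$W_{ij}=s(x_i)\,(r-\ell(x_i))-q_N(x_i,\zeta_{ij})-\xi'_{ij} \tag{A.8}$$

whenever this number is positive. By Eqs. (A.1) and (A.2), there is a constant $C_r$ such that

$$P(W_{ij}>w\mid\text{positions})\le C_r\,p\,e^{-(|\zeta_{ij}|^2+w)/C}\qquad(w\ge0). \tag{A.9}$$

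Since $Mh^dp=1$, this implies that $\mathbb E\max_j(W_{ij})_+^2$ is bounded.

Consider a row or a column whose position converges to $x$. By Eq. (A.1), with the domination (A.9), the marks $(W/s(x),\zeta)$ of its edges converge to a Poisson process with intensity

$$\lambda e^{-w}dw\;\rho_x(\zeta)\,d\zeta\quad(w>0),\qquad \lambda=(1-\eta)e^r,\quad\rho_x=e^{-q(x,\cdot)/s(x)-\ell(x)}.$$

Now explore the graph from a given row, revealing positions and weights only when an edge is found. During a bounded number of steps, the undiscovered vertices remain independent, with position densities $1+O(p)$. An additional edge between two discovered vertices has probability $O(p)$, and all discovered positions converge to $x$.

Hence every neighborhood of fixed radius converges in law to that of a Galton–Watson tree with Poisson($\lambda$) offspring. Its edges carry independent weights $s(x)\,\mathrm{Exp}(1)$ and independent displacements with density $\rho_x$. The same exploration from two distinct rows gives two independent trees, however close their positions are. This holds along all convergent sequences of root positions, and hence uniformly in these positions.

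**Step 2: the maximum weight matching.** This step follows [13]. Let $\mathsf M$ be a maximum weight matching of the graph, and suppose that the ball of radius $H$ around a row is a tree. Delete the vertices at depth $H$ that are matched outside the ball. Then $\mathsf M$ restricts to a maximum weight matching of the remaining tree.

Let $B_v$ be the weight lost by removing $v$ from the subtree rooted at $v$. Then

$$B_v=\max\Big(0,\max_{v'\text{ child of }v}(W_{vv'}-B_{v'})\Big), \tag{A.10}$$

where at depth $H$ we set $B=0$ for retained vertices and $B=\infty$ for deleted ones. In the absence of ties, the root is matched to the child with the largest $W-B$ if this is positive, and is otherwise unmatched. The recursion reverses order. Therefore each $B_v$ lies between the two values obtained from the constant boundary conditions $0$ and $\infty$, and these intervals shrink as $H$ grows.

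On the limit tree, divide all weights by $s(x)$. If the children have independent values $B$ with $\lambda\mathbb Ee^{-B}=k$, the parent satisfies

$$P(B\le t)=\exp(-ke^{-t})\quad(t\ge0),\qquad \lambda\mathbb Ee^{-B}=\Lambda(k):=\lambda\,\frac{1-e^{-k}}k.$$

The two boundary conditions correspond to $k=0$ and $k=\lambda=\Lambda(0)$. Since $\Lambda$ is decreasing, its even and odd iterates converge to positive limits with $k_2=\Lambda(k_1)$ and $k_1=\Lambda(k_2)$. Then $\lambda(1-e^{-k_1})=k_1k_2=\lambda(1-e^{-k_2})$. Thus $k_1=k_2=k$, where

$$k^2=\lambda(1-e^{-k}). \tag{A.11}$$

The upper and lower bounds on each $B_v$ therefore have the same limit almost surely. The limiting weights have densities, so there are no ties. With probability tending to one as $H\to\infty$, the partner of the root is thus determined by strict inequalities within the ball of radius $H$. Consequently, the convergence in Step 1 extends to the matched edges of one or two given rows.

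In the limit, a row is unmatched with probability $e^{-k}$. If it is matched, its displacement has density $\rho_x$, because the displacements are independent of the weights. By the Mecke formula for Poisson processes, an edge of weight $w$ at the root is used when $w>B+B'$, where $B$ and $B'$ are independent copies. The mean matched weight is therefore $s(x)\omega$, with

$$\omega=\lambda\,\mathbb E\big[(1+B+B')e^{-B-B'}\big]=1-e^{-k}+2\int_0^kt\ln(k/t)\,e^{-t}dt.$$

Using Eq. (A.11) and $\int_0^\infty te^{-t}\ln t\,dt=1-\gamma$, we obtain

$$r-\omega\longrightarrow1-2\gamma-\ln(1-\eta)\qquad(r\to\infty). \tag{A.12}$$

The asymptotic independence of two rows and the second moment bound give laws of large numbers. The total weight of $\mathsf M$ is $(\bar s\omega+o_P(1))M$, and $(e^{-k}+o_P(1))M$ rows are unmatched.

**Step 3: the lower bound.** Take $\eta=0$. For every permutation $\sigma$, the pairs with $W_{i\sigma(i)}>0$ form a matching of the graph. Hence $\sum_iW_{i\sigma(i)}$ is at most the weight of $\mathsf M$, and Eq. (A.8) gives

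$$\min_\sigma\frac1M\sum_iX_{i\sigma(i)}\ge\int s\,(r-\omega-\ell)\,dx-o_P(1).$$

Letting $r\to\infty$ proves Eq. (A.7).

**Step 4: balancing the unmatched vertices.** Now let $q$ be even and $\eta>0$. To extend $\mathsf M$ to a permutation cheaply, we need equal numbers of unmatched rows and columns on the scale $h$.

Divide $\mathbb T$ into $L^d$ equal cubes, where $L=\lceil1/h\rceil$. Let $\mathsf n(P,P')$ count the edges of $\mathsf M$ from rows in the cube $P$ to columns in the cube $P'$. The mean number of rows per cube is $ML^{-d}\sim1/p\to\infty$. Thus, for fixed $\mathbf e\in\mathbb Z^d$, the limits for one and two rows give

$$\frac{\mathsf n(P,P+\mathbf e/L)}{ML^{-d}}-(1-e^{-k})\,a_{\mathbf e}(x_P)\longrightarrow0$$

in mean square, uniformly in $P$. Here $x_P$ is the center of $P$, and

$$a_{\mathbf e}(x)=\int\prod_{l=1}^d(1-|\zeta_l-\mathbf e_l|)_+\;\rho_x(\zeta)\,d\zeta.$$

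This function is continuous in $x$, and $a_{\mathbf e}=a_{-\mathbf e}$ because $q$ is even. By Eq. (A.9), the mean fraction of edges with $|\mathbf e|>R$ tends to zero as $R\to\infty$, uniformly in $N$. It follows that

$$\sum_{P,P'}|\mathsf n(P,P')-\mathsf n(P',P)|=o_P(M). \tag{A.13}$$

Next, reassign each column $\sigma_0(i)$ to the cube of row $i$. Every cube then has equally many rows and columns. Only columns within $o_P(h)$ of a face are moved. There are $o_P(M)$ of them, so Eq. (A.13) remains true.

Delete $o_P(M)$ edges of $\mathsf M$ to make $\mathsf n$ exactly symmetric. By the Cauchy–Schwarz inequality and the second moment bound, the deleted weight is $o_P(M)$. Each cube now has equally many unmatched rows and columns. The total number of unmatched rows is $M'=(e^{-k}+o_P(1))M$.

**Step 5: completion.** So far we have not used $\xi''$. By Eq. (A.3), we can couple it with independent exponential variables $E_{ij}$ of mean one so that

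$$\xi''_{ij}\le\sqrt{CE_{ij}/(\eta p)}.$$

In each cube, match the remaining rows and columns so as to minimize $\sum E_{ij}$. Condition on the positions and on $\xi'$. By (F2) and the Cauchy–Schwarz inequality, the sum of $(\xi''_{ij})_+$ over the new pairs has conditional mean at most

$$C\sqrt{M'L^d/(\eta p)}\le C\sqrt{M'M/\eta}.$$

With probability tending to one, all new pairs have $|\zeta_{ij}|\le\sqrt d+1$, and hence $q_N\le C$. These constants do not depend on $r$ or $\eta$.

Use $\xi\le\xi'$ on the retained pairs and $\xi\le\xi''$ on the new ones. Since $r\ge\max\ell$, the resulting permutation has average cost at most

$$\int s\,(r-\omega-\ell)\,dx+Ce^{-k}+Z+o_P(1),$$

where $Z\ge0$ has conditional mean at most $C\sqrt{e^{-k}/\eta}+o_P(1)$. Let $r\to\infty$, so that $k\to\infty$, and then let $\eta\to0$. Markov's inequality and Eq. (A.12) give the upper bound $J(q)+o_P(1)$. ∎

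We can now prove the theorem.

*Proof of Theorem 4.* Take $q_N(x,\zeta)=D_\beta(x,x+h\zeta)/\tau$. By Lemma 9, it satisfies the hypotheses of Lemma 10 with the even limit $q=\frac12\zeta^{\mathsf T}A(x)\zeta$. Moreover,

$$\tilde c_{ij}=u_\beta(x_i)+v_\beta(y_j')+\tau X_{ij}. \tag{A.14}$$

(i) Put $S_\beta=\frac1M\sum_i[u_\beta(x_i)+v_\beta(y_i')]$. Lemma 10 gives $\mathcal L_{\tilde c}=S_\beta+\tau J(q)+o_P(\tau)$. On the other hand, $D_\beta\ge0$, and $D_\beta=o_P(\tau)$ uniformly on the pairs of $\sigma_0$. Hence $\mathcal L_{c_\beta}=S_\beta+o_P(\tau)$, and $\sigma_0$ attains this value up to $o_P(\tau)$. Evaluating the Gaussian integral $\ell$ proves Eq. (3.3).

Since $|y_{\sigma_0(i)}-x_i|=O(\beta)+o_P(h)$, the permutation $\sigma_0$ also attains $\mathcal L_c$ up to $O(\beta^2)+o_P(\tau)$. Evaluating $c_\beta=c-\beta s+O(\beta^2)$ on $\sigma_0$ gives $\mathcal L_{c_\beta}-\mathcal L_c=-\beta\bar s+o_P(\beta)$. This proves Eq. (3.4).

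(ii) By Eq. (A.14), $\hat\sigma$ minimizes $\sum_iX_{i\sigma(i)}$. For small fixed $t$, apply Eq. (A.7) to $q_N+t\varphi$, which need not be even. Evaluating at $\hat\sigma$ and subtracting the limit for $t=0$, we obtain

$$\frac tM\sum_i\varphi(x_i,\zeta_i)\ge J(q+t\varphi)-J(q)-o_P(1).$$

The derivative of $J(q+t\varphi)$ at $t=0$ is $\iint\varphi\,\rho_x\,d\zeta\,dx$, and $\rho_x$ is the density of $\mathcal N(0,sA^{-1})$. Letting $t\to0$ from both sides proves Eq. (3.5).

(iii) By Lemma 9, $y_{\hat\sigma(i)}=x_i+\delta_i$ with

$$\delta_i=h\zeta_i+\beta m(x_i)+O(\beta h|\zeta_i|+\beta^2).$$

For all $\delta\in\mathbb R^d$ we have $|D(x,x+\delta)-\frac12\delta^{\mathsf T}A(x)\delta|\le C\min(|\delta|^2,|\delta|^3)$. By (ii) with $\varphi=(|\zeta|^2-R)_+$, large values of $|\zeta_i|^2$ contribute negligibly to the average as $R\to\infty$. Therefore

$$\mathcal E=\frac1{2M}\sum_i\big(h\zeta_i+\beta m(x_i)\big)^{\mathsf T}A(x_i)\big(h\zeta_i+\beta m(x_i)\big)+o_P(\tau+\beta^2).$$

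By (ii), the averages of $\zeta^{\mathsf T}A\zeta$, $\zeta^{\mathsf T}Am$ and $m^{\mathsf T}Am$ converge to $d\bar s$, $0$ and $2K$, respectively. This proves Eq. (3.6). ∎

## B Proof of Corollary 5

Put $d'=\max(d,2)$ and $a=0.3\,d'$. By passing to subsequences, it suffices to treat $M\ge N^a$ and $M<N^a$ separately.

In the first case Theorem 4 applies. Since $K>0$, the remainder in Eq. (3.6) is negligible relative to the sum of the two main terms. That sum is minimized at $b^3=d\bar s\sqrt N/(4K)$, where it equals $3K^{1/3}(d\bar s/4N)^{2/3}$. By Eq. (3.2), condition (3.9) makes $b$ asymptotic to this minimizer.

In the second case, Eq. (2.3) gives $\mathcal E\ge\kappa\Delta^2$, where $\Delta$ is the smallest average distance of a matching between the $x_i$ and the $y_j$. We claim that $P(\Delta\le\varepsilon M^{-1/d'})\to0$ whenever $\varepsilon\to0$.

- For $d\ge2$, a given $x_i$ has some $y_j$ within distance $2\varepsilon M^{-1/d}$ with probability at most $(4\varepsilon)^d$. The claim follows from Markov's inequality.
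- For $d=1$, we have $2\pi M\Delta\ge|\sum_i(\cos2\pi x_i-\cos2\pi y_i)|$. The claim follows from the central limit theorem if $M\to\infty$, and from the absence of atoms if $M$ is bounded.

Since $M^{-2/d'}\ge N^{-0.6}$, we conclude that $N^{2/3}\mathcal E\to\infty$ in probability in the second case. ∎

## C Proof of Theorem 6

**Step 1: the coupling.** The function $x\mapsto\nu\{y:F(x,y)^N\le t\}$ is upper semicontinuous and decreases to zero as $t\to0$. By Dini's theorem the convergence is uniform. Hence there is $\kappa_0>0$ such that $\int_TF(x,y)^Nd\nu(y)\ge\kappa_0$ for all $x$ and all $T$ with $\nu(T)\ge1/3$. The same holds with the two labels exchanged.

For $0<\delta\le1$, the kernel $F^N+\delta$ is continuous and positive. By [19], there are continuous positive $f_1,f_2$ for which $f_1f_2(F^N+\delta)\,\mu\otimes\nu$ is a coupling. That is,

$$\frac1{f_1(x)}=\int(F^N+\delta)f_2\,d\nu,\qquad\frac1{f_2(y)}=\int(F^N+\delta)f_1\,d\mu. \tag{C.1}$$

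Rescale so that $\nu(f_2\ge1)\ge1/3$ and $\nu(f_2\le1)\ge2/3$. Choose $t$ with $\mu(f_1\ge t)\ge1/3$ and $\mu(f_1\le t)\ge2/3$. The coupling gives the set $\{f_1\le t\}\times\{f_2\le1\}$ a mass of at least $1/3$ and at most $2t$, so $t\ge1/6$.

Equation (C.1) now gives $f_1,f_2\le6/\kappa_0$. It then gives uniform positive lower bounds and equicontinuity as well. The Arzelà–Ascoli theorem, applied as $\delta\to0$, yields a coupling of the form (4.3). For any coupling $\Pi$, the functional (4.2) exceeds its value at $\Pi_N$ by $\mathrm{KL}(\Pi\|\Pi_N)/N$. Thus $\Pi_N$ is the unique minimizer.

**Step 2: counting the permutations of zero cost.** Define

$$Q_{ij}=\frac1M f_1(x_i)f_2(y_j)\,1\{\tilde c_{ij}=0\}\le\frac CM,\qquad Q(S,T)=\sum_{i\in S,\,j\in T}Q_{ij}.$$

Put $\eta=M^{-1/3}$ and $\delta_0=1/(4C)$. For some $\kappa_1\in(0,1/2]$, the following hold with probability tending to one.

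(a) All row and column sums of $Q$ lie in $[1-\eta,1+\eta]$. This follows from Hoeffding's inequality and the marginal conditions on $\Pi_N$.

(b) $Q(S,T)\ge\kappa_1M$ whenever $|S|,|T|\ge\delta_0M$. Indeed, for a small fixed $t>0$, at most $\delta_0^2M^2/2$ pairs have $F^N\le t$, with probability tending to one. Given such labels, the Chernoff bound gives a failure probability $e^{-\Omega(M^2)}$ for each of the at most $4^M$ choices of $(S,T)$.

Let $|S|+|T|>M$, and assume by symmetry that $|S|\le|T|$. If $|S|<\delta_0M$, then $|T^c|<\delta_0M$, so every row has mass at least $1/2$ in $T$. Otherwise (b) applies. In both cases $Q(S,T)\ge\kappa_1|S|$. By (a), we also have

$$Q(S,T)\ge(1-\eta)|S|-(1+\eta)|T^c|\ge|S|+|T|-M-2\eta|S|.$$

It follows that $(1+2\eta/\kappa_1)\,Q(S,T)\ge|S|+|T|-M$ for all $S$ and $T$. By the max-flow min-cut theorem, $(1+2\eta/\kappa_1)Q$ dominates a doubly stochastic matrix entrywise. Every such matrix has permanent at least $M!/M^M$ [20]. Hence

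$$\operatorname{per}Q\ge e^{-o(M)}\,M!/M^M. \tag{C.2}$$

In particular, a permutation of zero cost exists.

**Step 3: most of them are typical.** Assume $|\varphi|\le1$. Call $\sigma$ bad if the average of $\varphi(x_i,y_{\sigma(i)})$ differs from $\int\varphi\,d\Pi_N$ by more than $\varepsilon$. For a fixed $\sigma$, the pairs $(x_i,y_{\sigma(i)})$ are independent. Equation (4.3) and Hoeffding's inequality therefore give

$$\mathbb E\sum_{\sigma\text{ bad}}\prod_iQ_{i\sigma(i)}=\frac{M!}{M^M}\,\Pi_N^{\otimes M}(\text{bad})\le\frac{M!}{M^M}\,2e^{-M\varepsilon^2/2}.$$

By Markov's inequality and Eq. (C.2), the bad permutations contribute a fraction $o_P(1)$ of $\operatorname{per}Q$. All permutations of zero cost have the same weight $\prod_iQ_{i\sigma(i)}$, and all others have weight zero. This fraction is therefore the conditional probability that $\hat\sigma$ is bad. ∎

## D Proof of Proposition 7

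Let $G(t)=\operatorname{sgn}(t)\cos^{2N+1}\pi t$ for $|t|\le1/2$. Then $\partial_yc\,F^N=\pi G(y-x)/\sqrt n$ for $x\ne y$. Hence $\Gamma$ is a positive function times $G*(f_1\mu)$.

Suppose that $\mu=k_N*\nu$. Its density is continuous, and it is positive because $\nu$ has no atoms. The coupling $k_N(x-y)\,dx\,d\nu(y)$ thus has the form (4.3) and equals $\Pi_N$. Here $f_1\mu$ is a multiple of the Lebesgue measure. Since $G$ is odd, $\Gamma=0$.

Conversely, let $\nu$ be stationary with full support. The function $G*(f_1\mu)$ is continuous because $\mu$ has no atoms, so it vanishes everywhere. For every integer $l\ge1$, integration by parts gives

$$\int_0^{1/2}G(t)\sin(2\pi lt)\,dt=\int_0^{1/2}(-G'(t))\,\frac{1-\cos2\pi lt}{2\pi l}\,dt>0.$$

Thus every Fourier coefficient of $G$ of nonzero order is nonzero, and $f_1\mu$ is a multiple of the Lebesgue measure. The second marginal condition then makes $f_2$ constant. Therefore $d\Pi_N=k_N(x-y)\,dx\,d\nu(y)$, and its first marginal gives $\mu=k_N*\nu$. ∎
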